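\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\I}{\mathbf I}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large-Sample Conditions for Normalized Sparse Subspace Clustering under Missing Data: $d+2$ Entries with Projection, $d+3$ without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze sparse subspace clustering (SSC) with zero-filling, including its spectral step, when so few entries are observed that the affinity graph has false connections. We treat plain zero-filling (SSC-EWZF) and the variant that projects onto the observed entries (SSC-EWZF-OO). Dictionary columns are scaled to unit norm, and nearly vanishing columns are dropped. The data are noiseless and random, and lie in fixed generic subspaces of dimension $d\ge3$. All subspaces use the same fixed family of sampling patterns, each with $m>d$ entries, and the number of points tends to infinity. For $m\le 2d-2$ we give necessary and sufficient conditions for an algorithm to separate the subspaces, meaning that the eigenvalue ratio at the true number of clusters tends to zero and the spectral embedding concentrates on the true clusters. Both algorithms need $m\ge d+2$. In addition, SSC-EWZF-OO needs the patterns to be connected through overlaps larger than $d$, and SSC-EWZF through overlaps larger than $(m+d)/2$. For uniformly random patterns and $d\ge4$, the thresholds are exactly $d+2$ and $d+3$ entries per point, whatever the fixed ambient dimension. The proofs determine the small Laplacian eigenvalues up to constant factors and give rates for the clustering error.
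\end{abstract}

\section{Introduction}

We study the clustering of points that lie in a union of $L$ subspaces of dimension $d$ in $\mathbb R^n$, when only $m$ coordinates of each point are observed. The simplest approach fills the gaps with zeros and runs sparse subspace clustering (SSC) \cite{EV}. Each point is written as a combination of the others with least $\ell_1$ norm, and spectral clustering is applied to the coefficients. Wang, Aeron and Aggarwal \cite{WAA} analyze two versions of this approach (see also \cite{YRV}). SSC-EWZF fits the whole zero-filled point, and SSC-EWZF-OO fits only its observed entries. They give sufficient conditions in terms of an in-radius and leave two questions open. Which algorithm is better? And why does the error fall as the number of points grows, an effect that the primal-dual analysis does not capture?

That analysis, which comes from \cite{SC}, certifies that no edge joins points of different subspaces. It was applied to dimension-reduced data in \cite{HTB}. For the Lasso forms of the two algorithms, it tolerates a missing fraction of order $1/d$, up to a logarithm of the sampling density \cite{TV,CJW}. This is far from the $d+1$ entries per point that suffice in principle \cite{PN}. The absence of false connections is also not sufficient, since a cluster may be disconnected \cite{NH}. The remedy in \cite{WWS} replaces the spectral step by a merging step.

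In this paper we analyze the spectral step itself, as the number of points grows with everything else fixed, and answer both questions in that limit. Zero-filling splits each subspace into one \emph{sheet} per sampling pattern. When $m<2d$, sheets of different subspaces intersect, just as sheets of the same subspace may. We show that the graph couples two sheets with a strength set by the codimension of their intersection. Spectral clustering then acts like single-linkage clustering of the sheets, with codimension as the distance. Two subspaces seen through the same pattern are at distance $m-d$. Two patterns of one subspace that differ by $s\le m-d$ exchanges are at distance $2s$ under SSC-EWZF, and at distance $s$ under SSC-EWZF-OO. Comparing these numbers gives conditions on the patterns alone, which are exact for $d<m\le2d-2$.

The results assume generic subspaces, noiseless random points, and patterns of equal size shared by all subspaces. They concern dictionaries with unit-norm columns, a scaling that \cite{WAA} does not impose. Unlike those of \cite{TV,CJW}, they are asymptotic and do not say how the number of points must grow with $n$.

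The closest spectral results concern proximity graphs on intersecting manifolds \cite{GHL,BS}. Bungert and Slep\v{c}ev \cite{BS} show that two manifolds of equal dimension stay coupled in the limit only if they meet in codimension one. Our problem differs in two ways. We must rank the couplings that vanish in such a limit, because they can be all that holds a zero-filled subspace together. Also, the $\ell_1$ graph has a bounded number of outgoing edges per point, has arbitrarily small weights, and can lose edges when points are added.

Section II sets up the model and Section III states the algorithms. Section IV gives the conditions and specializes them to common and to random sampling locations. Section V describes the spectrum, and Section VI concludes. The proofs are in the Appendices.

\section{Problem set-up}\label{sec:setup}

Let $L\ge2$ and $3\le d<m\le n$. For $\ell\in[L]$, let $\mathbf U^{(\ell)}\in\mathbb R^{n\times d}$ be an orthonormal basis of the subspace $\mathbb S^{(\ell)}$. For $T\subset[n]$, let $\I_T$ be the coordinate projection onto $T$. We assume that the subspaces are generic in the following sense.
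\begin{itemize}
\item[(G1)] Any $d$ rows of each $\mathbf U^{(\ell)}$ are linearly independent.
\item[(G2)] If $\ell\ne\ell'$ and $|T|,|T'|\ge d$, then $[\I_T\mathbf U^{(\ell)},\,\I_{T'}\mathbf U^{(\ell')}]$ has rank $\min(2d,|T\cup T'|)$.
\end{itemize}
Almost every choice of subspaces satisfies both conditions.

Let $\cO$ be any nonempty family of $m$-element subsets of $[n]$, called patterns. A \emph{type} is a pair $\alpha=(\ell,\Omega)\in[L]\times\cO$. There are $N$ independent points, of which $N_\alpha\ge c_0N$ have type $\alpha$, for a constant $c_0>0$. A point of type $\alpha$ is $x_i=\mathbf U^{(\ell)}a_i$. The vector $a_i$ has a density on the unit sphere that lies between $c_0$ and $1/c_0$ and may depend on $\alpha$. We observe the pattern $\Omega_i=\Omega$ and the vector $\I_\Omega x_i$, and we put
\[
y_i=\I_\Omega x_i/\|\I_\Omega x_i\|.
\]
All limits are taken as $N\to\infty$ with the subspaces, $\cO$ and $c_0$ fixed. We write $O_P$ and $o_P$ for bounds in probability, and we use the notation
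\[
q=m-d,\qquad k=d-1,\qquad h=N^{-1/k},
\]
\[
\gamma_1=h^2,\qquad \gamma_2=h^2/\log N,\qquad \gamma_t=h^t\quad(t\ge3).
\]
Here $h$ is the typical spacing of the points. Note that $\gamma_{t+1}/\gamma_t\to0$ for every $t$.

\begin{definition}[Connected patterns]
The family $\cO$ is \emph{connected through overlaps larger than $b$} if the graph joining $\Omega$ and $\Omega'$ when $|\Omega\cap\Omega'|>b$ is connected. We let $s_*$ be the least $s\ge0$ for which the graph joining $\Omega$ and $\Omega'$ when $|\Omega\setminus\Omega'|\le s$ is connected.
\end{definition}

\section{Algorithms}

The two algorithms differ only in the dictionary used to represent point $i$.

\noindent{\bf Algorithm SSC-EWZF:} The columns are $z_j=y_j$, for $j\ne i$.

\noindent{\bf Algorithm SSC-EWZF-OO:} The columns are $z_j=\I_{\Omega_i}y_j/\|\I_{\Omega_i}y_j\|$, for those $j\ne i$ with $\|\I_{\Omega_i}y_j\|\ge1/\log N$.

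Both then proceed as follows.
\begin{enumerate}
\item For each $i$, find a minimizer $c_i=(c_{ij})_j$, with at most $n$ nonzero entries, of
\begin{equation}\label{eq:lp}
\min\|c_i\|_1\quad\text{s.t.}\quad y_i=\sum\nolimits_{j}c_{ij}z_j .
\end{equation}
Any basic optimal solution will do.
\item Form $\mathbf A=|\mathbf C|+|\mathbf C|^\top$ and its degree matrix $\mathbf D$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\I-\mathbf D^{-1}\mathbf A$.
\item As in \cite{NJW}, take the first $L$ eigenvectors, orthonormal with respect to $\mathbf D$, as the columns of a matrix. Scale its rows to unit vectors $\xi_i\in\mathbb R^L$, replacing a zero row by any unit vector. Cluster the $\xi_i$ with a constant-factor approximation to $L$-means.
\end{enumerate}
The \emph{clustering error} is the fraction of mislabeled points, minimized over permutations of the labels.

\begin{definition}[Separation]\label{def:sep}
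Let $\ell(i)$ be the true label of point $i$. An algorithm \emph{separates} the subspaces if, in probability,
\[
\frac{\lambda_L}{\lambda_{L+1}}\to0\qquad\text{and}\qquad \min_{o_1,\dots,o_L}\frac1N\sum_i\|\xi_i-o_{\ell(i)}\|^2\to0 .
\]
The minimum is over orthonormal bases of $\mathbb R^L$, and $0/0$ is read as $1$.
\end{definition}

Separation implies that the clustering error tends to zero. It is the stronger property: our necessary conditions do not exclude that $L$-means finds the right labels without separation.

\section{Analysis of the Algorithms}

All statements are under the model of Section \ref{sec:setup}.

\subsection{Conditions for SSC-EWZF-OO}

\begin{theorem}\label{thm:oo}
Let $\tau=\max(1,s_*)$.
\begin{enumerate}
\item If $\tau<m-d$ and $\tau\le d-2$, then SSC-EWZF-OO separates the subspaces, and its clustering error is $O_P(\gamma_{m-d}/\gamma_\tau)$. If also $m\ge2d$, the error is zero with probability tending to one.
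\item Let $m\le2d-2$. Then SSC-EWZF-OO separates the subspaces if and only if $m\ge d+2$ and $\cO$ is connected through overlaps larger than $d$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

For two patterns, this overlap is the least that the subspace structure allows. If $|\Omega\cap\Omega'|\le d$, then $\I_\Omega\mathbb S^{(1)}$ and $\I_{\Omega'}\mathbb S^{(2)}$ have bases that agree on $\Omega\cap\Omega'$. They are therefore two views of a single $d$-dimensional subspace, and exchanging the labels on one pattern fits the data equally well.

\subsection{Conditions for SSC-EWZF}

\begin{theorem}\label{thm:zf}
Let $\tau=\max(1,2s_*)$.
\begin{enumerate}
\item Part 1 of Theorem \ref{thm:oo} holds for SSC-EWZF with this value of $\tau$.
\item Let $m\le2d-2$. Then SSC-EWZF separates the subspaces if and only if $m\ge d+2$ and $\cO$ is connected through overlaps larger than $(m+d)/2$.
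\item Let $d+2\le m\le2d-2$. Suppose that joining patterns with overlap at least $(m+d)/2$ leaves exactly $L$ connected groups. Then SSC-EWZF returns the partition by pattern group, up to an $o_P(1)$ fraction of the points.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Thus, for $m\le2d-2$, SSC-EWZF-OO separates the subspaces whenever SSC-EWZF does. The converse fails. Take $L=2$, $d=5$, $m=8$, two patterns with six coordinates in common, and equally many points of each type. The error of SSC-EWZF-OO tends to $0$, while that of SSC-EWZF tends to $1/2$.

\subsection{Conditions in Special Scenarios}

\subsubsection{Case 1} All points are sampled at the same locations. Then $s_*=0$ and the two algorithms coincide.

\begin{corollary}
With a single pattern, the subspaces are separated if and only if $m\ge d+2$. The error is $O_P(1/\log N)$ for $m=d+2$, and $O_P(N^{-(m-d-2)/(d-1)})$ for $m\ge d+3$. For $m\ge2d$ it is zero with probability tending to one.
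\end{corollary}

For $d=3$ this gives vanishing error from five coordinates and exact clustering from six. The experiments of \cite{WAA} also find exact clustering at six.

\subsubsection{Case 2} Each subspace holds a fixed positive fraction of the points, and each point is sampled at $m<n$ uniformly random locations. Conditionally on the patterns, this is our model with probability tending to one. The family $\cO$ consists of all $m$-element sets, so $s_*=1$.

\begin{corollary}
Let $4\le d<m<n$. Under uniformly random sampling, SSC-EWZF-OO separates the subspaces if and only if $m\ge d+2$, and SSC-EWZF does so if and only if $m\ge d+3$.
\end{corollary}

The thresholds depend on neither $n$ nor $L$, so the missing fraction may be arbitrarily close to one.

\section{The Spectrum of the Affinity Graph}

Put $\kappa=1$ for SSC-EWZF-OO and $\kappa=2$ for SSC-EWZF. For $1\le t\le q$, join the types $(\ell,\Omega)$ and $(\ell',\Omega')$ if
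\[
\ell=\ell'\ \text{ and }\ \kappa|\Omega\setminus\Omega'|\le t,\qquad\text{or}\qquad \Omega=\Omega'\ \text{ and }\ t=q .
\]
Call the connected components the \emph{level-$t$ classes}. Let $K_t$ be their number, and put $K_0=\infty$.

\begin{theorem}\label{thm:spec}
For either algorithm, let $1\le t\le\min(q,d-2)$, and fix $j$ with $K_t<j\le K_{t-1}$. Then $\lambda_j/\gamma_t$ and $\gamma_t/\lambda_j$ are both $O_P(1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:spec}.\end{proof}

Suppose that $m\le2d-2$ and the algorithm separates the subspaces. Then $K_q=1$, so the whole graph is connected with probability tending to one. No condition that rules out false connections can therefore hold in this range. The error falls with $N$ because the coupling $\gamma_q$ between subspaces decays faster than the coupling $\gamma_\tau$ within them.

\section{Conclusions}

In the large-sample limit, and for $d<m\le2d-2$, the overlaps of the sampling patterns decide whether normalized zero-filled SSC separates generic subspaces. Projecting and rescaling the dictionary halves the distance between overlapping patterns. For random patterns and $d\ge4$, this lowers the threshold from $d+3$ to $d+2$ entries. We have not treated noise, patterns of unequal size, or the dependence of the sample size on $n$.

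\appendices

\section{Notation and Prior Results}

Constants $C,c>0$ depend only on the fixed data, unless a subscript shows otherwise. We take $N$ large, and ``whp'' means with probability tending to one. Unit vectors are identified with their negatives. We put $\rho(u,v)=\min\|u\pm v\|$ and write $B(u,r)$ for the corresponding ball.

The \emph{sheet} of $\alpha=(\ell,\Omega)$ is $W_\alpha=\I_\Omega\mathbb S^{(\ell)}$. Its unit vectors form a projective space of dimension $k$, over which all integrals are taken. By (G1), a point of type $\alpha$ has a density there that is bounded above and below. We often use that the distance to an intersection of fixed subspaces is at most $C$ times the sum of the distances to them.

There is an edge $i\to j$, of weight $|c_{ij}|$, when $c_{ij}\ne0$. Paths may use edges in either direction. For $f\in\mathbb R^N$ put
\[
E(f)=\sum_{i,j}|c_{ij}|(f_i-f_j)^2,\qquad \|f\|_{\mathbf D}^2=\sum_{i,j}|c_{ij}|(f_i^2+f_j^2).
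\]
The $\lambda_j$ are the min-max values of $E(f)/\|f\|_{\mathbf D}^2$. If $1\le\|c_i\|_1\le2$ for all $i$, then
\begin{equation}\label{eq:deg}
\|f\|^2\le\|f\|_{\mathbf D}^2\le6\|f\|^2+2E(f).
\end{equation}

In the \emph{Poisson model}, each $N_\alpha$ is replaced by an independent Poisson variable with that mean. We use two standard facts.

\begin{lemma}\label{lem:poi}
Suppose that an event depends only on the points in a region that has probability at most $1/2$ under the law of each type. Then its probability is at most $C$ times its probability in the Poisson model.
\end{lemma}
\begin{proof}
For a region of probability $p$ that holds $j$ points of type $\alpha$, the likelihood ratio is $\Pr(\mathrm{Poi}((1-p)N_\alpha)=N_\alpha-j)/\Pr(\mathrm{Poi}(N_\alpha)=N_\alpha)$. This is bounded, by Stirling's formula.
\end{proof}

\begin{lemma}\label{lem:ins}
Let $X$ be a Poisson process with intensity $\mu$, let $\mu(B)\le C$, and let $\mathcal H$ be a set of configurations. Suppose that, with probability at least $1/2$, there are $M\le C$ and a set of tuples $Z\in B^M$ of $\mu^M$-measure at least $c$ such that $X\cup Z\in\mathcal H$. Then $\Pr(X\in\mathcal H)\ge c'$, where $c'>0$ depends only on $C$ and $c$.
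\end{lemma}
\begin{proof}
For some fixed $M$, the Mecke formula \cite[Thm.~4.4]{LP} gives
\[
\mathbb E\big[1_{\mathcal H}(X)\,|X\cap B|^M\big]\ge\mathbb E\int_{B^M}1_{\mathcal H}(X\cup Z)\,d\mu^M(Z)\ge \frac{c}{2(C+1)}.
\]
Apply the Cauchy--Schwarz inequality to the left side.
\end{proof}

\section{Local Structure of the Linear Programs}

\subsection{Junctions and walls}

Let $\alpha=(\ell,\Omega)$ and $\beta=(\ell',\Omega')$. Put $\mathbf M=\I$ for SSC-EWZF and $\mathbf M=\I_\Omega$ for SSC-EWZF-OO. In the dictionary of a point of type $\alpha$, the columns of type $\beta$ lie in the \emph{dictionary sheet} $V_{\alpha\beta}=\mathbf MW_\beta$. For $\beta\ne\alpha$, define the junctions
\[
J_{\alpha\beta}=W_\alpha\cap V_{\alpha\beta}\subset W_\alpha,\qquad J'_{\alpha\beta}=\{y\in W_\beta:\mathbf My\in W_\alpha\}\subset W_\beta .
\]

\begin{lemma}\label{lem:dim}
Let $s=|\Omega\setminus\Omega'|$.
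\begin{enumerate}
\item If $s\le q$, both junctions have codimension $\min(d,\kappa s)$ when $\ell=\ell'$, and $\min(d,q+(\kappa-1)s)$ when $\ell\ne\ell'$.
\item If $s>q$, then either $J_{\alpha\beta}=0$, or the two codimensions are at least $s$ and $q$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s\le q$, then $|\Omega\cap\Omega'|\ge d$, so $\mathbf M$ is injective on $W_\beta$. For $\ell\neq\ell'$, apply (G2). For $\ell=\ell'$, the equation $\I_\Omega x=\mathbf M\I_{\Omega'}x'$ forces $x=x'$ by (G1). It then says that $\kappa s$ given coordinates of $x$ vanish.

If $s>q$, the vectors of $J_{\alpha\beta}$ vanish on $s$ coordinates of $\Omega$. For SSC-EWZF the two junctions coincide. For SSC-EWZF-OO with $J_{\alpha\beta}\ne0$, the kernel of $\mathbf M$ on $W_\beta$ has dimension $s-q$, so $\dim J'_{\alpha\beta}\le(d-s)+(s-q)$.
\end{proof}

For each $\Omega$, fix a finite set $\mathcal L_\Omega$ of unit linear functionals of the coordinates in $\Omega$, with two properties. None vanishes on a whole sheet with pattern $\Omega$, and the intersection of any two such sheets lies in the kernel of one of them. A generic functional vanishing on each intersection will do.

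The \emph{walls} of $W_\alpha$ are the kernels of these functionals and of the coordinates in $\Omega$. Their union $\Sigma_\alpha$ cuts the sheet into finitely many \emph{chambers}, each of which is a convex polytope in an affine chart. Since all patterns have the same size,
\begin{equation}\label{eq:clear}
\rho(y,\,W_\beta\cup\I_\Omega W_\beta)\ge c\,\rho(y,\Sigma_\alpha)\qquad(y\in W_\alpha,\ \beta\ne\alpha).
\end{equation}

\subsection{Edges are short}

Fix a point $y=y_i$ of type $\alpha$, and absorb the signs of the $c_{ij}$ into the columns. The dual of \eqref{eq:lp} maximizes $\ip\nu y$ subject to $|\ip\nu{z_j}|\le1$. We use two identities, the second valid for every unit vector $z$:
\begin{align}
2(\|c_i\|_1-1)&=\sum\nolimits_j|c_{ij}|\,\|z_j-y\|^2,\label{eq:cost}\\
\ip\nu z&=\ip\nu y+\ip{\nu-y}{z-y}-\tfrac12\|z-y\|^2.\label{eq:exp}
\end{align}

Call $i$ \emph{$r$-covered} if, for every $\beta$, each unit vector of $V_{\alpha\beta}\cap B(y,C_1r)$ is within $r$ of a column of type $\beta$. The constant $C_1$ is fixed in the next proof.

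\begin{lemma}\label{lem:loc}
Let $i$ be $r$-covered, with $r\le c$. Then some dual optimum satisfies $\|\nu-y\|\le Cr$. Every minimizer uses only columns within $Cr$ of $y$, and $1\le\|c_i\|_1\le1+Cr^2$.
\end{lemma}
\begin{proof}
Let $M$ be a large constant. For some $r'=M^jr$, with $j$ at most the number of types, no dictionary sheet has distance from $y$ in $(r',Mr']$. Call the sheets within $r'$ of $y$ \emph{near}. They contain a common unit vector $y^*$ with $\|y^*-y\|\le Cr'$. Let $\nu$ be a dual optimum of the program restricted to near sheets, chosen in their sum. The constants below do not depend on $M$.

Let $V$ be near, and let $v\in\{y,y^*\}\cap V$ satisfy $\ip\nu v\ge1-Cr'^2$. Write the projection of $\nu$ on $V$ as $av+be$, with $e\perp v$ a unit vector and $b\ge0$. If $C_1$ is large in terms of $M$, some column in $V$ is within $r'$ of $\cos(3r')v+\sin(3r')e$. Its constraint gives $a(1-8r'^2)+br'\le1$. Hence
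\begin{equation}\label{eq:ab}
|a-1|\le Cr'^2,\qquad b\le Cr'.
\end{equation}
If $\dim V=1$, then $v$ is itself a column and \eqref{eq:ab} holds with $b=0$.

Apply \eqref{eq:ab} first to $(W_\alpha,y)$, where $\ip\nu y\ge1$ by \eqref{eq:cost}. This gives $\ip\nu{y^*}\ge1-Cr'^2$. Then apply it to $(V,y^*)$ for each near $V$. The vector $\nu-y^*$ lies in the sum of the near sheets and has projection $O(r')$ on each of them, so $\|\nu-y\|\le Cr'$.

By \eqref{eq:exp}, $\ip\nu z<1$ whenever $\|z-y\|>C'r'$. Take $M\ge C'$. Then $\nu$ is feasible, and hence optimal, for the full dual. Complementary slackness finishes the proof.
\end{proof}

Let $r_i$ be the least $r\in\{h,2h,4h,\dots\}$ for which $i$ is $r$-covered. Each unit vector of $V_{\alpha\beta}$ has a preimage of bounded norm in $W_\beta$. So a point of type $\beta$ gives a column within $r/2$ of it with probability at least $cr^k$. A net of bounded size now yields
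\begin{equation}\label{eq:tail}
\Pr(i\text{ is not $xh$-covered}\mid y_i)\le C\exp(-cx^k).
\end{equation}
In particular, whp $\max_ir_i\le h\log N$ and \eqref{eq:deg} holds.

\subsection{Two ways to obtain an edge}

\begin{lemma}\label{lem:wire}
There is a constant $\eta>0$ with the following property. Let $i$ be $r$-covered, and let two columns $z_\pm$ satisfy $\|z_+-y\|=\sigma\le r\le c$ and $\|z_++z_--2y\|\le\eta\sigma^2/r$. Suppose that all other columns are at distance at least $1.3\sigma$ from $y$. Then $z_+$ and $z_-$ both receive weight at least $1/4$.
\end{lemma}
\begin{proof}
Average \eqref{eq:exp} over $z_\pm$, and use Lemma \ref{lem:loc} and \eqref{eq:cost}. This gives $\sum_j|c_{ij}|\|z_j-y\|^2\le(1+C\eta)\sigma^2$. Since $\|c_i\|_1\ge1$,
\[
\sum\nolimits_j|c_{ij}|\big(\|z_j-y\|^2-(1-2\eta)\sigma^2\big)\le C\eta\sigma^2 .
\]
Every bracket is nonnegative, and for columns other than $z_\pm$ it is at least $0.4\|z_j-y\|^2$. These other columns therefore have total weight at most $C\eta$. They contribute at most $C\eta\sigma$ in norm to $\sum_j|c_{ij}|(z_j-y)=(1-\|c_i\|_1)y$, a vector of norm at most $\sigma^2$. So the weights of $z_\pm$ sum to at least $1-C\eta$ and differ by at most $C\eta+\sigma$.
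\end{proof}

The next lemma is a maximum principle, in the spirit of those for balanced random walks \cite{BD}. Let $\rho'_i$ be the distance from $y_i$ to the nearest direction $\I_{\Omega_i}y_j$ with $j\ne i$. Let $\rho''_i$ be the distance from $y_i$ to the second nearest other data point. Put
\[
\omega_i=\min(1,\rho_i'/h)\,\min(1,\rho_i''/h).
\]
Conditioning on the other points gives $\Pr(\rho'_i\le xh)\le Cx^k$. Conditioning on $y_i$ gives $\Pr(\rho''_i\le xh)\le Cx^{2k}$. Hence
\begin{equation}\label{eq:omega}
\Pr(\omega_i\le x)\le Cx^{2k/3}.
\end{equation}
By \eqref{eq:clear}, this also holds conditionally on $y_i$ when $\rho(y_i,\Sigma_\alpha)\ge Ch$.

\begin{lemma}\label{lem:step}
Let $i$ have pattern $\Omega$ and be $r$-covered, with $h\le r\le c$. Let $u$ be a unit vector supported in $\Omega$ with $|\ip u{y_i}|\ge1/(2\sqrt m)$, and use the chart $\hat y=y/\ip uy$. Then $\|\I_\Omega\hat y_j-\hat y_i\|\le Cr$ for every edge $i\to j$.

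Further, let $\psi$ be convex and $1$-Lipschitz, with $\psi(\I_\Omega v)\le\psi(v)$ for all $v$. Let $z$ be supported in $\Omega$, let $0<\theta\le1/\max(r,\|\hat y_i-z\|)$, and put $\Phi=\psi+\theta\|\cdot-z\|^2$. Then some $j$ satisfies
\[
\Phi(\hat y_j)>\Phi(\hat y_i)\qquad\text{and}\qquad|c_{ij}|\ge c\,\theta h^2\omega_i/r .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:loc} gives the first claim. It also shows that the constraint in \eqref{eq:lp} implies $\hat y_i=\sum_jp_j\I_\Omega\hat y_j$, where $p$ is a probability vector with $p_j\le2|c_{ij}|$.

Obtain $\tilde y_j$ from $\hat y_j$ by shrinking its part outside $\Omega$ to length $h$, if that part is longer. Along this shrinking, $\Phi$ is convex and is least at length zero, so $\Phi(\tilde y_j)\le\Phi(\hat y_j)$. Jensen's inequality and expansion of the square give
\[
\sum\nolimits_jp_j\big(\Phi(\tilde y_j)-\Phi(\hat y_i)\big)\ge\theta\sum\nolimits_jp_j\|\tilde y_j-\hat y_i\|^2.
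\]
Let $j_0$ index the data point nearest to $y_i$. Distances in the chart dominate $\rho$, so $\|\tilde y_j-\hat y_i\|\ge\min(h,\rho_i'')$ for $j\ne j_0$. The vectors $p_j(\I_\Omega\hat y_j-\hat y_i)$ sum to zero, so those with $j\ne j_0$ carry at least half of their total length. Thus $\sum_{j\ne j_0}p_j\|\tilde y_j-\hat y_i\|\ge\rho'_i/2$.

The right side of the display is therefore at least $\theta h^2\omega_i/2$. The left side has at most $n$ nonzero terms, and the $j$th is at most $Crp_j$.
\end{proof}

\section{Paths in the Affinity Graph}

Let $\delta>0$ be a small constant, and let $\Lambda$ be a power of two with $N^\delta\le\Lambda<2N^\delta$. In this and the next appendix, constants in exponents of $\Lambda$ do not depend on $\delta$.

Fix an integer $Q$. An \emph{$R$-flat} is a set of $Q$ points of one type that lie in a ball of radius $Rh$ and within $R^{-k}h$ of a hyperplane of their sheet. Inside a given ball of radius $2Rh$, every such slab is contained in one of $CR^{k(k+1)}$ fixed slabs, each holding $O(1/R)$ points on average. Hence
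\begin{equation}\label{eq:flat}
\Pr(\text{a given ball of radius $2Rh$ contains an $R$-flat})\le C_QR^{k(k+1)-Q}.
\end{equation}
By \eqref{eq:clear}, we can fix $C_*\ge1$ such that, if $v\in W_\alpha$ and $\rho(v,\Sigma_\alpha)\ge C_*Dh$, then $B(v,4Dh)$ meets no $W_\beta$ or $\I_\Omega W_\beta$ with $\beta\ne\alpha$.

\begin{lemma}[Steering]\label{lem:steer}
Let $A\ge1$, $C_A\le D\le2\Lambda$, $v\in W_\alpha$ and $\rho(v,\Sigma_\alpha)\ge C_*Dh$. In either model there is an event $\mathcal R(v,D)$, determined by the points in $B(v,3Dh)$ and of probability at least $1-D^{-A}$, on which $B(v,\sqrt Dh)$ contains a data point and the following holds.

After any finite set $Z$ of data points is added, every point of $B(v,Dh)$ has a directed path inside $B(v,2Dh)$ that ends in $B(v,\sqrt Dh)$ or in $Z$. The edge of this path that leaves a point $j$ has weight at least $\omega_j/D$.
\end{lemma}
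\begin{proof}
Define $R$ by $R^{k+3}=\sqrt D$. Let $\mathcal R(v,D)$ be the event that $B(v,3Dh)$ contains no $R$-flat, and that each ball of radius $\sqrt Rh$ centered in $W_\alpha\cap B(v,2.5Dh)$ contains two points. For $Q$ large, \eqref{eq:flat} gives the probability bound. On this event every point of $B(v,2Dh)$ is $\sqrt Rh$-covered, also after $Z$ is added.

Use the chart with $u=v$. Suppose that the current point $\hat y$ is at distance $x\ge\sqrt Dh$ from $v$, and let $e=(v-\hat y)/x$. Apply Lemma \ref{lem:step} repeatedly, with $\psi=\ip e\cdot$, $z=\hat y$ and $\theta=R^{-k-2}/h$. Unless we reach $Z$, we obtain $Q$ distinct points $\hat y'$ within $Rh$ of $\hat y$.

Since $\Phi$ increases, all of them satisfy $\ip e{\hat y'-\hat y}\ge-R^{-k}h$. They are not an $R$-flat, so one satisfies $\ip e{\hat y'-\hat y}>R^{-k}h$. Its squared distance to $v$ is at most $x^2-2xR^{-k}h+R^2h^2<x^2$. Repeat from that point. The process ends because there are finitely many points. The weights are at least $cR^{-k-3}\omega_j\ge\omega_j/D$.
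\end{proof}

Let $\mathcal E(v,R)$ be the event that the following three statements hold.
\begin{itemize}
\item $B(v,Rh/2)$ contains a data point.
\item $B(v,6Rh)$ contains at most $CR^k$ data points.
\item Any two points of $B(v,Rh)$ are joined inside $B(v,6Rh)$ by a path with weights at least $\omega_*/(2R)$, where $\omega_*$ is the least $\omega_j$ in $B(v,6Rh)$.
\end{itemize}

\begin{lemma}[Local connectivity]\label{lem:conn}
Let $v\in W_\alpha$, $16\le R\le\Lambda$ and $\rho(v,\Sigma_\alpha)\ge3C_*Rh$. Then $\Pr(\mathcal E(v,R))\ge1-C_AR^{-A}$ for every $A$.
\end{lemma}
\begin{proof}
We may take $R$ large. We give a sufficient event that depends only on the points near $v$, so by Lemma \ref{lem:poi} we may use the Poisson model. The first two statements are standard. Put $D=\sqrt{2R}$ and fix a site $w\in W_\alpha\cap B(v,Rh)$.

{\bf Step 1: A funnel.} Let $D_0$ be a large constant. With probability at least $0.9$, the event $\mathcal R(w,D')$ holds for all $D'\in\{D,D^{1/2},D^{1/4},\dots\}$ that exceed $D_0$. Then, after any set $Z$ is added, every point of $B(w,Dh)$ has a path to $B(w,D_0h)$ or to $Z$.

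{\bf Step 2: A wire.} In the chart at $w$, consider the cube of half-side $2D_0h$ centered at $w$. With probability at least $0.9$ it holds at most $C$ points, and any two of them differ by at least $ch$ in each of the $k$ chart coordinates.

Order these points by their first coordinate and join consecutive ones as follows. Move halfway along the first axis, correct the other coordinates one at a time, and finish along the first axis. The result is a polygonal path with angles of $90^\circ$ or $180^\circ$. Its sides have length at least $ch/2$, and nonadjacent sides are at least $ch/2$ apart.

Divide each side into equal pieces of length between $\sigma$ and $1.01\sigma$, where $\sigma/h$ is a small constant. Given the points in the cube, the expected number of other columns within $2\sigma$ of the path is $O((\sigma/h)^{k-1})$. Since $k\ge2$, there is none with probability at least $0.9$. Also, if $r/h$ is a large constant, then with probability at least $0.9$ any point added within $h$ of the path is $r$-covered.

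Let $Z$ contain one point within $\varepsilon$ of each division point and of each new corner, where $\varepsilon/h$ is a sufficiently small constant. At a division point, the two neighbors are symmetric up to $O(\varepsilon+h^2)$. All other columns are at distance at least $\sqrt2\sigma-O(\varepsilon+h^2)$. By Lemma \ref{lem:wire}, the division point has edges of weight at least $1/4$ to both neighbors. These edges connect $Z$ and all the points in the cube.

{\bf Step 3: Hubs.} Call $w$ a \emph{hub} if the configuration has the form $X\cup Z$, where $X$ has the properties in Steps 1 and 2 and $Z$ is as above. By Lemma \ref{lem:ins}, this has probability at least a constant $c>0$ that does not depend on $R$. The event depends only on the points in $B(w,3Dh)$, and it connects all points of $B(w,Dh)$.

Choose on the order of $\sqrt R$ sites $w$ for which the balls $B(w,3Dh)$ are disjoint. With probability at least $1-C_AR^{-A}$, one of them is a hub and $\mathcal R(w,2R)$ holds for all of them. Every point of $B(v,Rh)$ is then steered into $B(w,Dh)$ for that hub $w$.
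\end{proof}

Call a point of type $\alpha$ \emph{interior} if $\rho(y_i,\Sigma_\alpha)\ge\Lambda^3h$.

\begin{lemma}[Escape from the walls]\label{lem:esc}
For small $\delta$, whp each point $i$ is joined to an interior point $\pi(i)$, possibly of another type, by a path of at most $\Lambda^C$ edges with weights at least $h^{3/2}\Lambda^{-C}$. Each point lies on at most $\Lambda^C$ of these paths, and $\pi(i)=i$ for interior points.
\end{lemma}
\begin{proof}
By \eqref{eq:tail} and \eqref{eq:omega}, whp every point is $\sqrt\Lambda h$-covered and has $\omega_i\ge h^{3/2}/\Lambda$. Whp every ball of radius $Rh$, with $R\ge\Lambda$, holds at most $CR^k$ points. For $Q$ large in terms of $\delta$, \eqref{eq:flat} shows that whp there is no $R$-flat for the finitely many powers $R$ of $\Lambda$ used below.

{\bf Step 1: Stages.} At the start, one coordinate has modulus at least $1/\sqrt m$. Each of the first $m-1$ stages makes one more coordinate large. This fixes the pattern $\Omega$, and each later stage makes one more functional in $\mathcal L_\Omega$ large.

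Precisely, let $b\ge4$ and $R=\Lambda^{b+1}$. Suppose that the quantities treated so far have modulus at least $\Lambda R^{k+3}h$ at the current point. We will reach a point where they, and one more, have modulus at least $\Lambda^{b-1}h$. Choosing the exponents backwards, with $b=4$ in the last stage, then leads to an interior point.

In a stage of the first kind, with $g$ coordinates treated, let $G$ be the set of the $g$ largest coordinates and put $\psi(v)=\|\I_{G^c}v\|_\infty$. In a stage of the second kind, let $G=\Omega$ and $\psi=|\varphi|$, where $\varphi\in\mathcal L_\Omega$ is the next functional. Use the chart in which the largest coordinate $e_0$ of the starting point equals one. The stage stops as soon as $\psi(\hat y)\ge\Lambda^bh$.

{\bf Step 2: Rounds.} A round starts at a point $\hat y$. It takes $Q'=2nL|\cO|Q$ steps of Lemma \ref{lem:step}, with $z=\I_G\hat y$ and $\theta=R^{-k-3}/h$. This is allowed while the points visited observe all of $G$. If the stage does not stop, the points $\hat y'$ visited are distinct, lie within $Rh/2$ of $z$, and satisfy $\psi(\hat y')\ge\psi(\hat y)-R^{-k-1}h$.

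Suppose that all of them also satisfy $\psi(\hat y')\le\psi(\hat y)+R^{-k-1}h$. Then $Q$ of them have the same type and attain $\psi$ through the same signed functional $\varphi'$, which is an observed coordinate or $\pm\varphi$. These points satisfy
\[
|\varphi'(y')-\psi(\hat y)\,y'(e_0)|\le R^{-k-1}h.
\]
Since $\psi(\hat y)=o(1)$, the functional on the left has norm at least $c$ on their sheet. They would thus form an $R$-flat. So one of the points raises $\psi$ by at least $R^{-k-1}h$, and the next round starts there.

The stage therefore stops within $R^{k+2}$ rounds. During it, the coordinates in $G$ move by at most $R^{k+3}h$ in the chart. By induction they remain large, and hence observed, and the functionals already treated remain large as well. At the final point $\|\hat y\|\le C\log N$, because columns with smaller projections were discarded. Returning to unit vectors gives the claim of Step 1. Lemma \ref{lem:step} gives the bound on the weights.

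{\bf Step 3: Congestion.} If a nontrivial stage visits $j$, its starting point is within $\Lambda^Ch$ of the direction of $\I_Gy_j$. There are boundedly many sets $G$, so there are at most $\Lambda^C$ possible starting points. Iterate this over the boundedly many stages.
\end{proof}

\section{Proof of Theorem \ref{thm:spec}: The Spectrum}\label{app:spec}

\subsection{Upper bounds}

\begin{proposition}\label{prop:up}
For each fixed $j$, $\lambda_j=O_P(\gamma_1)$. Further, let $q\ge2$ and $2\le t\le q+1$. Then each level-$(t-1)$ class supports a function $0\le f\le1$ with $E(f)=O_P(N\gamma_t)$. For $t\ge3$ it is the indicator of the class, and for $t=2$ it differs from the indicator at $O_P(Nh^{1/2})$ points. If $t\ge d$, then $E(f)=0$ whp.
\end{proposition}
\begin{proof}
Work on the event $\max_i r_i\le h\log N$. Consider an edge $i\to j$ between types $\alpha\neq\beta$. By Lemma \ref{lem:loc},
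\begin{equation}\label{eq:near}
J_{\alpha\beta}\ne0,\qquad\rho(y_i,J_{\alpha\beta})\le Cr_i,\qquad\rho(y_j,J'_{\alpha\beta})\le Cr_i .
\end{equation}
The junctions that occur here are proper subspaces of their sheets. Take any fixed number of Lipschitz bumps on one sheet, with disjoint supports that avoid these junctions. Each has $\|f\|^2\ge cN$ whp, and $E(f)\le C\sum_ir_i^2=O_P(Nh^2)$ by \eqref{eq:tail}. This proves the first claim.

Let $\alpha$ and $\beta$ lie in different level-$(t-1)$ classes. By Lemma \ref{lem:dim}, $J_{\alpha\beta}$ is zero or has codimension at least $t$. By \eqref{eq:tail}, the expected number of points $i$ that satisfy the first two conditions of \eqref{eq:near} is $O(Nh^t)$. This settles $t\ge3$, and also $t\ge d$.

For $t=2$ we use the classical logarithmic cutoff. Let $Y_\ell\subset\mathbb S^{(\ell)}$ be the union of the preimages of all junctions of codimension at least two in the sheets of $\mathbb S^{(\ell)}$. Put $b_i=\rho(x_i,Y_{\ell(i)})$, with $b_i=1$ if $Y_{\ell(i)}$ has no unit vector. Then $\Pr(b_i\le x)\le Cx^2$. Let $\chi(b)$ equal $0$ for $b\le h^{1/2}$, equal $1$ for $b\ge h^{1/4}$, and be affine in $\log b$ in between. Put $f_i=\chi(b_i)$ on the class and $f_i=0$ elsewhere.

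Suppose that an edge changes class, or changes subspace, or has $|\Omega_i\setminus\Omega_j|>q$. Since $q\ge2$, Lemma \ref{lem:dim} and \eqref{eq:near} give $f_i=f_j=0$. For any other edge, (G1) gives $\rho(x_i,x_j)\le Cr_i$. Therefore
\[
E(f)\le\frac{C}{\log^2N}\sum_i\frac{r_i^2}{b_i^2}\,1\{b_i\ge h^{1/2}/2\}.
\]
The right side has mean $O(Nh^2/\log N)$.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{prop:low}
Let $1\le t\le\min(q,d-2)$. There is a random variable $T_N=O_P(1)$, and for each level-$t$ class $S$ a linear functional $\bar f_S$ of $f$, such that whp
\[
\sum_i\big(f_i-\bar f_{S(i)}\big)^2\le T_N\,E(f)/\gamma_t\qquad\text{for all }f\in\mathbb R^N.
\]
Here $S(i)$ is the class of $\pi(i)$.
\end{proposition}
\begin{proof}
None of the $O_P(1)$ factors below depends on $f$. For $v\in W_\alpha$, let $F(v)$ be the value of $f$ at the nearest point of type $\alpha$.

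{\bf Step 1: A gradient bound.} Fix an $h$-net of each sheet, and let $\bar v$ be the net point nearest to $v$. Let $R(v)$ be the least power of two $R\in[16,\Lambda]$ for which $\rho(\bar v,\Sigma_\alpha)\ge3C_*Rh$ and $\mathcal E(\bar v,R)$ holds. Put $R(v)=\infty$ if there is none. By Lemma \ref{lem:conn}, whp $\mathcal E(\bar v,\Lambda)$ holds at every net point at distance at least $3C_*\Lambda h$ from the walls.

When $R=R(v)$ is finite, define
\[
g(v)=h^{-1}\operatorname*{osc}_{B(v,h)}F,\qquad\Theta(v)=R^{2k+2}/\omega_*,\qquad\Psi(v)=h^{-2}R^{-k-1}E_{B(\bar v,6Rh)}(f).
\]
Here $\omega_*$ is as in $\mathcal E(\bar v,R)$, and $E_B$ counts only the edges inside $B$. Otherwise set all three to zero. The Cauchy--Schwarz inequality along a path, and a sum over the dyadic values of $R$, give
\begin{equation}\label{eq:grad}
g^2\le C\,\Theta\Psi,\qquad\int\Psi\le\frac{C\,E(f)}{Nh^2}.
\end{equation}
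Put $a=3k/5$, so that $a>1$ and $k/2<a<2k/3$. Fix $a'\in(a,2k/3)$. For each admissible $R$, \eqref{eq:omega} gives $\mathbb E\,\omega_*^{-a'}\le CR^k$, and Lemma \ref{lem:conn} gives $\Pr(R(v)=R)\le C_AR^{-A}$. H\"older's inequality with $A$ large yields
\begin{equation}\label{eq:mom}
\sup_v\mathbb E\,\Theta(v)^a\le C.
\end{equation}

{\bf Step 2: One chamber.} We combine H\"older and Sobolev estimates, as is done for random conductances in \cite{ADS}. For a chamber $P$, let $P^\circ$ be its part at distance at least $\Lambda^2h$ from the walls. Let $\bar f_P$ be the mean of $F$ over $P^\circ$.

Suppose that $R(\cdot)$ is finite on a segment $[u,v]$ of length at least $h/4$. Cutting the segment into pieces of length between $h/4$ and $h/2$ gives
\begin{equation}\label{eq:seg}
|F(u)-F(v)|\le C\int_{[u,v]}g .
\end{equation}
Let $u\in P^\circ$, and average over $v$ in a fixed ball $P_0$ in the interior of $P$. By convexity, whp $R(\cdot)$ is finite on all these segments. Polar coordinates give
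\[
|F(u)-\operatorname{avg}_{P_0}F|\le C\int_Pg(w)\,\rho(u,w)^{1-k}\,dw.
\]
Shorter segments obey the same bound, since then $|F(u)-F(v)|\le hg(w)$ for all $w\in B(u,h/2)$.

Define $p_1$ by $1/p_1=1/2+1/(2a)$. Since $1/(2a)<1/k$, there is $p_2>2$ with $1/p_1-1/p_2<1/k$. Young's inequality, H\"older's inequality, \eqref{eq:grad} and \eqref{eq:mom} give
\begin{equation}\label{eq:sob}
\|F-\bar f_P\|_{L^{p_2}(P^\circ)}^2\le C\|g\|_{p_1}^2\le C\|\Theta\|_a\int\Psi=O_P(1)\frac{E(f)}{N\gamma_1}.
\end{equation}

{\bf Step 3: All data points.} Let $P(i)$ be the chamber of $\pi(i)$, and let $B_i$ be the ball of radius $\Lambda h/8$ about $y_{\pi(i)}$ in its sheet. Lemma \ref{lem:esc} and the events $\mathcal E(\bar v,\Lambda)$ give
\[
\sum_i\sup_{v\in B_i}(f_i-F(v))^2\le\Lambda^Ch^{-3/2}E(f)\le E(f)/\gamma_1,
\]
for small $\delta$. Put $\zeta=N^{-1}\sum_i1_{B_i}/\operatorname{vol}(B_i)$. Then
\[
\sum_i\operatorname{avg}_{B_i}(F-\bar f_{P(i)})^2=N\sum_P\int_{P^\circ}\zeta\,(F-\bar f_P)^2.
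\]
Whp the interior points contribute at most $C$ to $\zeta$. The other points contribute a function bounded by $\Lambda^C$, with integral $O(\Lambda^3h)$. For small $\delta$, the function $\zeta$ is therefore bounded in $L^{p_2/(p_2-2)}$. H\"older's inequality and \eqref{eq:sob} give
\begin{equation}\label{eq:pts}
\sum_i(f_i-\bar f_{P(i)})^2=O_P(1)\,E(f)/\gamma_1 .
\end{equation}

{\bf Step 4: Bridges.} It remains to compare the numbers $\bar f_P$. Consider subspaces $J\subset W_\alpha$ and $J'\subset W_\beta$ of codimension $t'\le t$, of one of three kinds.
\begin{itemize}
\item[(i)] $\beta=\alpha$, $J=J'$ is a wall, and $t'=1$.
\item[(ii)] $J,J'$ are the junctions of two types with the same subspace, and $t'=\kappa|\Omega\setminus\Omega'|$.
\item[(iii)] $J,J'$ are the junctions of two types with the same pattern, and $t'=q$.
\end{itemize}
For $u\in J$, let $u'\in J'$ be the point whose column in the dictionary of $\alpha$ is $u$. Thus $u'=u$, except in case (ii) for SSC-EWZF-OO.

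Fix a generic $u_0\in J$. In case (i), choose it in a prescribed common facet of two chambers. By (G1), $u_0$ and $u_0'$ have at most $t'\le q$ zero observed coordinates. So every dictionary sheet through either of them has dimension $d$, and its columns have bounded density. In the exceptional case, $u_0'$ has a nonzero coordinate outside $\Omega$, so the dictionary of $\beta$ has no column of type $\alpha$ near $u_0'$.

Choose rays from $u_0$ and $u_0'$ that leave $J$ and $J'$ and enter chambers $P$ and $P'$. Reversing the second ray if necessary, they meet at an angle of at least $90^\circ$ in the dictionary of $\alpha$. In case (i), take opposite rays.

Let $P_0\subset P$ be a small ball centered on the first ray, and let $J_0$ be a small ball about $u_0$ in $J$. For $u\in J_0$, let $\Gamma(u)$ be the cone of segments from $u$ to $P_0$. Its \emph{axis} is the segment to the center of $P_0$. By convexity,
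\begin{equation}\label{eq:cone}
\rho(w,\Sigma_\alpha\cup J)\ge c\,\rho(w,u)\qquad(w\in\Gamma(u)).
\end{equation}
Define $P_0'$ and a cone at $u'$ in the same way. For $J_0$ small, the two axes meet at an angle of at least $89^\circ$. The next construction is made on both sides.

Let $C_2$, and then $D_0$, be large constants. Put $D_j=D_0(1+1/(4C_2))^j$ for $0\le j\le j_1$, where $j_1$ is a constant chosen last. Let $v_j$ lie on the axis at distance $C_2D_jh$ from $u$. Then $B(v_{j+1},\sqrt{D_{j+1}}h)\subset B(v_j,D_jh)$. With probability at least $0.9$, whatever $j_1$ is, all the events $\mathcal R(v_j,D_j)$ hold on both sides. They steer every point of $B(v_{j_1},D_{j_1}h)$ to $B(v_0,D_0h)$ or to an added point.

Build a wire through the points of the cube at $v_0$, as in Step 2 of Lemma \ref{lem:conn}. Take the axis as the first coordinate direction and $u$ as an extra first vertex. For the vertex shared by the two wires, add a single point of type $\beta$ near $u'$. Choose the spacings on the two first sides to agree within two percent in the dictionary of $\alpha$.

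Every column of the other wire, apart from the shared one, is then at least $1.38$ spacings away from each division point. Columns of the original configuration are kept away from the wires as before, since they have bounded density. The constants can be chosen so that each requirement holds on both sides with probability at least $0.9$. Lemma \ref{lem:wire} thus connects the two wires and the points of both cubes. By Lemma \ref{lem:ins}, a configuration of this form has probability at least $2p_0$ in the Poisson model, where $p_0>0$ does not depend on $j_1$.

Call $u$ a \emph{bridge} if, in addition, the balls $B(v_j,2D_jh)$ on both sides hold at most $M$ points, all with $\omega_i\ge1/M$. For $M$ large in terms of $j_1$, \eqref{eq:omega} shows that a bridge has probability at least $p_0$.

Put $r_0=C_2D_{j_1}h$. Take $P_0$ so small, in terms of $C_2$, that the points of $\Gamma(u)$ at distance $r_0$ from $u$ lie in $B(v_{j_1},D_{j_1}h/4)$, and likewise for $P_0'$. At a bridge, their nearest data points lie in $B(v_{j_1},D_{j_1}h)$. So any two such points $w,w'$ on the two sides satisfy
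\begin{equation}\label{eq:bridge}
|F(w)-F(w')|^2\le C_{j_1}E_u(f),
\end{equation}
where $E_u$ counts the edges with both ends within $C_{j_1}h$ of $\{u,u'\}$.

{\bf Step 5: Averaging over bridges.} Let $\mathcal U$ be a maximal $h$-separated subset of $J_0$. Its size is of order $h^{t'-k}=Nh^{t'}$, which tends to infinity because $t'\le d-2$. In the Poisson model, each bridge event is independent of all but boundedly many others. By Chebyshev's inequality and Lemma \ref{lem:poi}, whp at least a fraction $p_0/2$ of $\mathcal U$ are bridges.

Call $u$ \emph{clear} if $R(\cdot)$ is finite on both cones, at distance at least $r_0$ from the apex. By \eqref{eq:cone}, Lemma \ref{lem:conn} and a union bound over net points, $u$ fails to be clear with probability at most $C/D_{j_1}+o(1)$. By Markov's inequality, at least a fraction $p_0/4$ of $\mathcal U$ are clear bridges, except with probability $C/(p_0D_{j_1})+o(1)$. This can be made as small as we wish by the choice of $j_1$.

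For a clear bridge, combine \eqref{eq:bridge} with \eqref{eq:seg} along the segments of both cones. Average over $P_0$, over $P_0'$ and over the clear bridges. Each edge is counted in boundedly many $E_u$, so
\[
|\operatorname{avg}_{P_0}F-\operatorname{avg}_{P_0'}F|\le C_{j_1}\Big(\int_PHg+\int_{P'}H'g+\sqrt{E(f)/|\mathcal U|}\Big).
\]
Here
\[
H(w)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\rho(w,u)^{1-k}\,1\{w\in\Gamma(u),\ \rho(w,u)\ge h\},
\]
and $H'$ is defined likewise.

Let $x=\rho(w,J)$. By \eqref{eq:cone}, the sum is empty if $x<ch$. Otherwise it has $O((x/h)^{k-t'})$ terms, each at most $x^{1-k}$. Hence $H\le Cx^{1-t'}$, and
\[
\int H^2\le C\int_{ch}^2x^{2-2t'}x^{t'-1}\,dx\le Ch^2/\gamma_{t'} .
\]
By \eqref{eq:grad} and \eqref{eq:mom},
\[
\Big(\int Hg\Big)^2\le C\int H^2\Theta\cdot\int\Psi=O_P(1)\frac{E(f)}{N\gamma_{t'}}.
\]
The same holds for $H'$, and $|\mathcal U|\ge cN\gamma_{t'}$. Using \eqref{eq:sob} to pass from the balls to the chambers, we obtain
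\begin{equation}\label{eq:link}
(\bar f_P-\bar f_{P'})^2=O_P(1)\frac{E(f)}{N\gamma_{t'}}.
\end{equation}

Links of kind (i) connect all chambers of a sheet. Links of kinds (ii) and (iii) connect all sheets of a level-$t$ class $S$. Let $\bar f_S=\bar f_P$ for one chamber $P$ of $S$. Since $\gamma_{t'}\ge\gamma_t$, the proposition follows from \eqref{eq:pts} and \eqref{eq:link}.
\end{proof}

\subsection{Conclusion of the proof}

The functionals $\bar f_S$ all vanish on a subspace of codimension at most $K_t$. On that subspace, Proposition \ref{prop:low} and \eqref{eq:deg} give $\|f\|_{\mathbf D}^2=O_P(1)E(f)/\gamma_t$. Hence
\begin{equation}\label{eq:gap}
\gamma_t/\lambda_{K_t+1}=O_P(1).
\end{equation}
For $t\ge2$, the $K_{t-1}$ functions of Proposition \ref{prop:up} have disjoint supports and, whp, squared norms at least $cN$. So $\lambda_{K_{t-1}}=O_P(\gamma_t)$. For $t=1$, the upper bound is the first claim of that proposition. This proves Theorem \ref{thm:spec}. \qed

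\section{Proof of Theorems \ref{thm:oo} and \ref{thm:zf}}\label{app:main}

Put $\tau=\max(1,\kappa s_*)$. In both theorems, the condition in part 2 is equivalent to $\tau<q$.

{\bf Step 1: Sufficiency.} Let $\tau<q$ and $\tau\le d-2$. The classes at levels $\tau$ and $q-1$ are then the $L$ true clusters. By \eqref{eq:gap}, $1/\lambda_{L+1}=O_P(1/\gamma_\tau)$.

Let $f^{(1)},\dots,f^{(L)}$ be the functions of Proposition \ref{prop:up} with $t=q$, scaled to unit $\mathbf D$-norm. They are $\mathbf D$-orthonormal. The squared $\mathbf D$-distance of each to the span of the first $L$ eigenvectors is at most
\[
\epsilon:=\max_\ell E(f^{(\ell)})/\lambda_{L+1}=O_P(\gamma_q/\gamma_\tau).
\]
After an orthogonal change of basis, the eigenvector matrix therefore differs from $[f^{(1)},\dots,f^{(L)}]$ by at most $C\epsilon$ in squared Frobenius norm. Here we used $\mathbf D\succeq\I$.

Row $i$ of the latter matrix is a positive multiple of the $\ell(i)$th basis vector, of length at least $1/(2\sqrt N)$. The only exceptions are $O_P(Nh^{1/2})$ rows when $q=2$, and $h^{1/2}\le\gamma_2/\gamma_1$. Normalizing the rows gives an orthonormal basis $(o_\ell)$ with
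\[
\epsilon':=\frac1N\sum_i\|\xi_i-o_{\ell(i)}\|^2=O_P(\gamma_q/\gamma_\tau).
\]
Also $\lambda_L/\lambda_{L+1}\le C\epsilon$. So the algorithm separates the subspaces.

The rounding argument is standard \cite{LR}. The $L$-means solution has cost at most $CN\epsilon'$. So all but $CN\epsilon'$ points are assigned to a center within $1/2$ of $o_{\ell(i)}$. These $L$ balls are disjoint, and for small $\epsilon'$ each contains exactly one center. The error is thus at most $C\epsilon'$. If $m\ge2d$, then $q\ge d$, and $\epsilon=\epsilon'=0$ whp. This proves part 1. It also proves sufficiency in part 2, where $\tau<q\le d-2$.

{\bf Step 2: Necessity.} Let $q\le d-2$ and $\tau\ge q$. If $q\ge2$, each subspace splits into at least two level-$(q-1)$ classes, so $K_{q-1}\ge2L$. In this case, and also if $q=1$, Proposition \ref{prop:up} gives $\lambda_{L+1}=O_P(\gamma_q)$.

Suppose that the algorithm separates the subspaces. Then $\lambda_L=o_P(\gamma_q)$. Let $w_i\in\mathbb R^L$ be $\sqrt N$ times row $i$ of the eigenvector matrix. Apply Proposition \ref{prop:low} with $t=q$ to each eigenvector. This gives vectors $\bar w_S$ with
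\[
\sum_i\|w_i-\bar w_{S(i)}\|^2=o_P(N).
\]
By \eqref{eq:deg}, $\sum_i\|w_i\|^2\ge cN$ whp, so some class $S$ has $\|\bar w_S\|\ge c$. All but $o_P(N)$ points are interior. Hence the $\xi_i$ of that class concentrate at the single vector $\bar w_S/\|\bar w_S\|$. But every level-$q$ class contains at least $c_0N$ points of each subspace. This contradicts Definition \ref{def:sep}.

{\bf Step 3: Part 3 of Theorem \ref{thm:zf}.} Here the level-$q$ classes are the $L$ pattern groups. By \eqref{eq:gap}, $1/\lambda_{L+1}=O_P(1/\gamma_q)$. By Proposition \ref{prop:up} with $t=q+1$, the indicators of the groups have energy $O_P(N\gamma_{q+1})$. Step 1, with the groups in place of the clusters, shows that the output differs from the partition by pattern group on a fraction $O_P(\gamma_{q+1}/\gamma_q)$ of the points. \qed

\begin{thebibliography}{99}
\bibitem{WAA} W. Wang, S. Aeron and V. Aggarwal, ``On deterministic conditions for subspace clustering under missing data,'' arXiv:1607.03191, 2016.
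\bibitem{EV} E. Elhamifar and R. Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2013.
\bibitem{YRV} C. Yang, D. Robinson and R. Vidal, ``Sparse subspace clustering with missing entries,'' \emph{ICML}, 2015.
\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, 2012.
\bibitem{HTB} R. Heckel, M. Tschannen and H. B\"olcskei, ``Dimensionality-reduced subspace clustering,'' arXiv:1507.07105, 2015.
\bibitem{TV} M. C. Tsakiris and R. Vidal, ``Theoretical analysis of sparse subspace clustering with missing entries,'' arXiv:1801.00393, 2018.
\bibitem{CJW} Z. Charles, A. Jalali and R. Willett, ``Sparse subspace clustering with missing and corrupted data,'' arXiv:1707.02461, 2017.
\bibitem{PN} D. Pimentel-Alarc\'on and R. Nowak, ``The information-theoretic requirements of subspace clustering with missing data,'' \emph{ICML}, 2016.
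\bibitem{NH} B. Nasihatkon and R. Hartley, ``Graph connectivity in sparse subspace clustering,'' \emph{CVPR}, 2011.
\bibitem{WWS} Y. Wang, Y.-X. Wang and A. Singh, ``Graph connectivity in noisy sparse subspace clustering,'' \emph{AISTATS}, 2016.
\bibitem{GHL} N. Garc\'ia Trillos, P. He and C. Li, ``Large sample spectral analysis of graph-based multi-manifold clustering,'' \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{BS} L. Bungert and D. Slep\v{c}ev, ``Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions,'' arXiv:2509.24458, 2025.
\bibitem{NJW} A. Y. Ng, M. I. Jordan and Y. Weiss, ``On spectral clustering: Analysis and an algorithm,'' \emph{NIPS}, 2001.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{BD} N. Berger and J.-D. Deuschel, ``A quenched invariance principle for non-elliptic random walk in i.i.d. balanced random environment,'' \emph{Probab. Theory Related Fields}, 2014.
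\bibitem{ADS} S. Andres, J.-D. Deuschel and M. Slowik, ``Invariance principle for the random conductance model in a degenerate ergodic environment,'' \emph{Ann. Probab.}, 2015.
\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, 2015.
\end{thebibliography}

\end{document}
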